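\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{\underline{\bf Theorem}}
\newtheorem{cor}{\underline{\bf Corollary}}
\newtheorem{lemma}{\underline{\bf Lemma}}
\newtheorem{remark}{\underline{\bf Remark}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\begin{center}
{\LARGE\bf The Number of Machines in Adaptive Density Estimation by Sorting and Averaging}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf Abstract}
\end{center}

\citet{su} estimates a density by dividing $n$ observations among $J$ machines, fitting a Dirichlet process mixture of normals with a fractional prior on each, and averaging the posterior draws. The adaptive rate $n^{-\beta/(2\beta+1)}$ is obtained there, up to logarithms, for $J\asymp\log n$. We find how far $J$ can be raised in one dimension when equal subsets may be formed by sorting the observations on any randomized key. A random partition is a special case. If the key is the observation plus normal noise of standard deviation $1/J$, the same prior and the same average attain this rate, up to logarithms, for all $J\le n^{1/(2\beta+1)}$, without knowledge of $\beta$. This holds for light-tailed $\beta$-smooth densities, under conditions met by a normal base measure and an inverse gamma prior on the bandwidth. No other key or local density estimator improves the exponent: for $J=n^{\gamma+o(1)}$, an average can adapt, up to factors $n^{o(1)}$, over a nondegenerate range $[\beta_1,\beta_2]$ of H\"older classes if and only if $\gamma\le1/(2\beta_2+1)$. The fractional prior matters. With an unmodified inverse gamma prior, the same partition loses a power of $n$ whenever $0<\gamma<1/(2\beta+1)$.

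\medskip\noindent
\underline{\bf Some Key Words}: Adaptation, Dirichlet process mixture, Divide and conquer, Fractional prior, Lower bound.

\medskip\noindent
\underline{\bf Short title}: Sorting and averaging

\section{Introduction}

Posterior sampling for a mixture model visits every observation many times, so there is much to gain from spreading a large sample over many machines. How many can be used before accuracy suffers is a delicate question when the smoothness of the density is unknown, because each machine must then choose a resolution for the whole sample from a small part of it.

\citet{su} partitions $X_1,\ldots,X_n$ at random into $J$ subsets of size $m=n/J$ and fits a Dirichlet process mixture of normals to each. The concentration parameter is divided by $J$ and, as in \citet{scott}, the prior on the bandwidth is raised to the power $1/J$. One density is drawn from each subset posterior and the draws are averaged. The main theorem there recovers the full-data rate of \citet{stg}, up to logarithms, for $J\asymp\log n$. In that regime a single subset already attains this rate, so the theorem does not show what the prior or the averaging contributes. The paper leaves the choice of $J$ open, and conjectures that adaptation calls for a nonparametric prior together with a limit on the growth of $J$.

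Most of what is known about such limits concerns white noise and regression. \citet{svz19} showed that a natural distributed empirical Bayes method fails to adapt. With identically distributed local experiments and minimal communication, \citet{svz20} found a threshold for adaptation at $J=n^{1/(4\beta+2)}$; see also \citet{caiwei} and \citet{kal}. The work closest to ours is \citet{shv}, to which we owe the idea of splitting by location. They paste together Gaussian process posteriors for a regression function, computed on disjoint regions of the covariate space under a hyperprior whose exponent is divided by $J$. For Mat\'ern priors they prove adaptation up to smoothness $\beta$ under the sufficient condition $J=o(n^{1/(2\beta+1)}/\log n)$.

Density estimation has no covariate to split on. Splitting on the observations themselves gives each machine a truncated density, whose jumps are poorly suited to normal mixtures with a common bandwidth. We avoid this by sorting on $X_i+Z_i/J$, with $Z_i$ standard normal. Conditioning on a noisy copy of the data is familiar from selective inference \citep{tian}. Here it turns a normal location mixture into another normal location mixture. With this one change, Su's algorithm adapts with up to $n^{1/(2\beta+1)}$ machines (Theorem~\ref{upper}), and it loses a power of $n$ if the fractional power is dropped (Theorem~\ref{naive}).

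We also show that the exponent $1/(2\beta+1)$ cannot be increased by any sorting key or any local density estimators, Bayesian or not (Theorem~\ref{lower}). This bound places no restriction on communication, and it allows the dependence between subsets that sorting creates. We know of no earlier lower bound on adaptation for partitions that depend on the observed values. The last step of its proof is an information inequality in the spirit of \citet{low} and \citet{dsh}. The main step is to show that the expectation of an average is close to a polynomial of logarithmic degree in the size of a perturbation.

Section~\ref{model} describes the procedures, Section~\ref{theory} states the results, and Section~\ref{disc} discusses their scope. The longer proofs are in the Appendix.

\medskip
{\bf Notations}. We write $\ell=\log n$, $\phi_\sigma$ for the $\mathrm N(0,\sigma^2)$ density, $\phi=\phi_1$, and $\phi_\sigma*P=\int\phi_\sigma(\cdot-\mu)P(d\mu)$. $\mathrm{DP}(M,G)$ is the Dirichlet process with concentration $M$ and base probability $G$, and $\KL$ is the Kullback--Leibler divergence. Positive constants $c,C$ may change from line to line and never depend on $n$ or $J$.

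\section{Model Specification}\label{model}

\subsection{Background}\label{back}

Let $X_1,\ldots,X_n$ be independent with density $f_0$ on $\R$, where $n=Jm$ and $m\ge2$. The full-data model is $f=\phi_\sigma*P$, with $P\sim\mathrm{DP}(M,G)$ and, independently, $\sigma$ having density $\pi_\sigma$. The subset prior of \citet{su} is
\begin{equation}\label{prior}
\Pi_J(dP,d\sigma)=\mathrm{DP}(M/J,G)(dP)\,\pi_\sigma(\sigma)^{1/J}\,d\sigma .
\end{equation}
We leave $\Pi_J$ unnormalized, since for an inverse gamma $\pi_\sigma$ it has infinite mass once $J$ is large. The posterior $\Pi_m(\cdot\mid\boldsymbol X_j)$ given the $j$th subset $\boldsymbol X_j$ is proper under (A2) below, because the likelihood is at most $\sigma^{-m}$.

\subsection{Partitions by a key}

A \emph{keyed procedure} has the following form.
\begin{enumerate}
\item A Markov kernel $Q$ gives each observation a real key $Y_i\sim Q(\cdot\mid X_i)$, independently over $i$. The pairs $(X_i,Y_i)$ are sorted by key, with ties broken at random. Machine $j$ receives the pairs of ranks $(j-1)m+1,\ldots,jm$.
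\item Machine $j$ returns a probability density $f^{[j]}$. This may be any measurable function of its pairs and of random numbers, possibly shared, that are independent of all the pairs.
\item The estimator is $\bar f=J^{-1}\sum_{j=1}^Jf^{[j]}$.
\end{enumerate}
The kernel and the local rules may depend on $n$ and $J$, and the rules may differ between machines. Keys independent of the data give a random partition, so Su's algorithm is a keyed procedure. The key $Y_i=X_i$ gives a spatial partition.

\subsection{The proposed estimator}

The \emph{noisy sort} uses the keys
\begin{equation}\label{key}
Y_i=X_i+Z_i/J,\qquad Z_i\sim\mathrm N(0,1)\ \text{independently}.
\end{equation}
Each machine discards its keys and draws $f^{[j]}$ from $\Pi_m(\cdot\mid\boldsymbol X_j)$ under the prior \eqref{prior}. No correction for the selection is made, so the local samplers need no change. We write $\bar\Pi_n$ for the conditional law of $\bar f$ given the subsets.

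\section{Theoretical results}\label{theory}

\subsection{Preliminary definitions}

Let $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. We use the joint convexity of $h^2$ and the bounds $h^2\le\|p-q\|_1\le2h$ and $h^2\le\KL$. The risk of a procedure is
\[
R(f_0)=E_{f_0}h^2(\bar f,f_0),
\]
where the expectation covers data, keys and draws. This equals $E_{f_0}W_2^2(\bar\Pi_n,\delta_{f_0})$, for the Wasserstein distance over $h$ used by \citet{su}. By Markov's inequality, $R(f_0)^{1/2}$ is a posterior contraction rate.

Let $\underline\beta$ be the largest integer strictly below $\beta>0$. Let $\|u\|_\beta$ be the maximum of $\|u^{(k)}\|_\infty$, $0\le k\le\underline\beta$, and the H\"older constant of order $\beta-\underline\beta$ of $u^{(\underline\beta)}$. Our lower bounds hold already on
\[
\F_\beta=\Big\{\phi\,(1+u):\ \|u\|_\beta\le\tfrac12,\ \int\phi u=0\Big\},
\]
where the minimax risk has the usual order $n^{-2\beta/(2\beta+1)}$, up to logarithms.

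The upper bound also covers the densities considered by \citet{su} and \citet{stg}. Call $f_0$ \emph{$\beta$-smooth} if, for some function $L$ and constants $\tau_0\ge0$ and $\epsilon>0$,
\[
|f_0^{(\underline\beta)}(x+y)-f_0^{(\underline\beta)}(x)|\le L(x)e^{\tau_0y^2}|y|^{\beta-\underline\beta}\qquad(x,y\in\R),
\]
and the functions $(L/f_0)^{(2\beta+\epsilon)/\beta}$ and $(|f_0^{(k)}|/f_0)^{(2\beta+\epsilon)/k}$, $1\le k\le\underline\beta$, are integrable under $f_0$.

The first lemma is the reason for choosing normal noise in \eqref{key}.

\begin{lemma}\label{product}
Let $P,\nu$ be nonnegative $\sigma$-finite measures and let $v^{-2}=\sigma^{-2}+s^{-2}$. If $(\phi_\sigma*P)(\phi_s*\nu)$ has a finite positive integral, then after normalization it equals $\phi_v*P'$ for a probability measure $P'$.
\end{lemma}

\begin{proof}
Integrate the identity
\begin{equation}\label{gauss}
\phi_\sigma(x-\mu)\phi_s(x-y)=\phi_{\sqrt{\sigma^2+s^2}}(y-\mu)\,\phi_v\{x-v^2(\mu/\sigma^2+y/s^2)\}
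\end{equation}
against $P(d\mu)\nu(dy)$.
\end{proof}

\begin{lemma}\label{approx}
If $f_0$ is $\beta$-smooth or belongs to $\F_\beta$, there are $\sigma_0,C>0$ such that $\inf_Ph^2(f_0,\phi_\sigma*P)\le C\sigma^{2\beta}$ for $\sigma<\sigma_0$. On $\F_\beta$ the constants depend only on $\beta$.
\end{lemma}

\begin{proof}
For $\beta$-smooth $f_0$ this is Theorem~3 of \citet{stg}. For $f_0=\phi(1+u)\in\F_\beta$ we use an iterated correction, as in \citet{krv}. Let $Du=u-\phi_s*u$. Then $D^ku$ is the expectation of a $k$th order difference of $u$ with independent $\mathrm N(0,s^2)$ steps. Hence $\|D^ku\|_\infty\le Cs^{\min(k,\beta)}$ for $k\le\underline\beta+1$. The function $w=1+\sum_{k=0}^{\underline\beta}D^ku$ is therefore positive for small $s$, and $\phi_s*w=1+u-D^{\underline\beta+1}u$. Thus $\phi\cdot(\phi_s*w)=f_0\{1+O(s^\beta)\}$ uniformly. By Lemma~\ref{product}, its normalization is a normal location mixture with bandwidth $(1+s^{-2})^{-1/2}\asymp s$.
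\end{proof}

\subsection{Main theorems}

We use the following assumptions, in which all constants are positive.

\smallskip\noindent
(A1) $G$ has a density bounded below by $b_1\exp(-C_1|x|^{a_1})$, and $1-G([-x,x])\le b_2\exp(-C_2x^{a_2})$ for $x>0$.

\noindent
(A2) $\pi_\sigma(\sigma)\ge b_3\exp(-C_3/\sigma)$ for $\sigma\le1$, and $\pi_\sigma(\sigma)\le b_4\exp(-C_4\sigma^{-a_4})$ for all $\sigma>0$.

\noindent
(A3) $f_0(x)\le b_5\exp(-C_5|x|^\tau)$ for all $x$.

\smallskip
Assumptions (A1) and (A2) take the place of (C1) and (C2) in \citet{su}. We have added a lower bound for $G$, and we state (A2) for the density because \eqref{prior} takes a power of it. Both hold for a normal $G$ and an inverse gamma prior on $\sigma$, with $a_1=2$ and $a_4=1$. Put
\[
\kappa=3/2+\max(1,a_1/\tau)+\max(1/2,1/\tau).
\]
On $\F_\beta$ we take $\tau=2$, so that $\kappa=3$ for a normal $G$.

\begin{thm}\label{upper}
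Assume (A1)--(A3). For all $J\ge1$ and $m\ge2$, the noisy sort with prior \eqref{prior} satisfies
\begin{equation}\label{oracle}
R(f_0)\le C(\log n)^\kappa\inf_{0<\sigma\le1,\ P}\Big\{h^2(f_0,\phi_\sigma*P)+\frac1{n\sigma}+\frac Jn\Big\},
\end{equation}
where $C$ depends only on $M$ and the constants in (A1)--(A3). Consequently, for every $\beta>0$,
\begin{equation}\label{rate}
R(f_0)\lesssim(\log n)^\kappa\big\{n^{-2\beta/(2\beta+1)}+J/n\big\}
\end{equation}
for each $\beta$-smooth $f_0$ satisfying (A3), and uniformly over $\F_\beta$.
\end{thm}

Bound \eqref{rate} follows from \eqref{oracle} and Lemma~\ref{approx} with $\sigma\asymp n^{-1/(2\beta+1)}$. The next theorem shows that, when $J$ is large, accuracy at the single density $\phi$ must be paid for elsewhere.

\begin{thm}\label{lower}
For each $\beta>0$ there are $c,C,n_0>0$ with the following property. For $n\ge n_0$, every keyed procedure, and every integer $N$ with $C\{1+nR(\phi)(\log n)^2\}\le N\le n$,
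\[
\sup_{f_0\in\F_\beta}R(f_0)\ge\frac c{(\log n)^4}\min\Big\{N^{-2\beta},\ \frac Jn,\ \frac{N^2}n\Big\}.
\]
\end{thm}

Call a sequence of procedures \emph{rate optimal at $\beta$} if $\sup_{\F_\beta}R\le n^{-2\beta/(2\beta+1)+o(1)}$.

\begin{cor}\label{sharp}
Let $J=n^{\gamma+o(1)}$ with $0\le\gamma\le1$.
\begin{enumerate}
\item[(i)] If $\beta<\beta'$ and $\gamma>1/(2\beta+1)$, no sequence of keyed procedures is rate optimal at both $\beta$ and $\beta'$.
\item[(ii)] Let $0<\beta_1<\beta_2$. Some sequence of keyed procedures is rate optimal at every $\beta\in[\beta_1,\beta_2]$ if and only if $\gamma\le1/(2\beta_2+1)$. In that case the noisy sort with prior \eqref{prior}, under (A1) and (A2), is such a sequence.
\end{enumerate}
\end{cor}

\begin{proof}
For (i), suppose the sequence is rate optimal at $\beta'$. Since $\phi\in\F_{\beta'}$, we have $nR(\phi)\le n^{1/(2\beta'+1)+o(1)}$. Choose
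\[
\max\{1/(2\beta'+1),\,1/(4\beta+2)\}<\nu<1/(2\beta+1).
\]
Theorem~\ref{lower} applies with $N=\lceil n^\nu\rceil$, and each term in its minimum exceeds $n^{-2\beta/(2\beta+1)}$ by a power of $n$. In (ii), sufficiency is \eqref{rate}. Necessity is (i) with $\beta'=\beta_2$ and $\beta$ slightly smaller.
\end{proof}

In particular, a keyed procedure can be rate optimal at all $\beta>0$ if and only if $\gamma=0$. For this class of procedures, that confirms Su's conjecture that the growth of $J$ must be limited. The last theorem concerns the role of the fractional power.

\begin{thm}\label{naive}
Assume (A1), and (A2) with $a_4=1$. Use the noisy sort, but replace \eqref{prior} by $\mathrm{DP}(\alpha,G)(dP)\,\pi_\sigma(\sigma)d\sigma$ for any $\alpha\in[M/J,M]$. Then, for each $\beta>0$ and all large $n$,
\[
\sup_{f_0\in\F_\beta}R(f_0)\ge c(\log n)^{-2\beta(\kappa+1)}\big\{m^{1/(2\beta+1)}+J\big\}^{-2\beta}.
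\]
\end{thm}

\begin{remark}{\rm
Let $J=n^{\gamma+o(1)}$ with $0<\gamma<1/(2\beta+1)$. On the same subsets, the fractional prior is then rate optimal at $\beta$ and the original prior is not. The proofs show why. Under the original prior, a bandwidth $\sigma$ costs every machine about $1/\sigma$ in log prior mass. Under \eqref{prior} it costs each machine about $1/(J\sigma)$, so the total is that of a full-data analysis. The noisy sort shares out the cost of the mixture components in the same way, because a machine needs only the components near its own data.
}\end{remark}

\section{Discussions}\label{disc}

Among keyed procedures, $n^{1/(2\beta_2+1)}$ is the largest number of machines, up to $n^{o(1)}$, that permits adaptation up to smoothness $\beta_2$. Su's prior reaches it once the random partition is replaced by the noisy sort. The extra work is one sort, which presupposes that the data can be moved between machines. Theorem~\ref{upper} makes no claim about a random partition.

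Corollary~\ref{sharp} is a limit on adaptation. When a bandwidth is given, a nonnegative kernel estimator is an exact average of local estimators for every $J$. Theorem~\ref{lower} does not cover nonlinear rules for combining the machines, or partitions that use the whole sample other than through the ranks of the keys. We have not optimized the powers of $\log n$, and we have not studied the coverage of credible sets under $\bar\Pi_n$.

\section*{Appendix}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

Throughout, $n$ is large. For Theorem~\ref{upper} this loses nothing, since $R\le2$.

\subsection{Two lemmas on a single subset}

Assume (A1)--(A3). Choose $a_n=C\ell^{1/\tau}\ge1$ with $\Pr(|X_1|>a_n)\le n^{-2}$. Put $\kappa_1=1/2+\max(1,a_1/\tau)$, so that $\ell^{\kappa_1}(a_n+\sqrt\ell)\le C\ell^{\kappa-1}$. The first lemma is a deterministic bound on the marginal likelihood.

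\begin{lemma}\label{evidence}
Let $\Pi=\mathrm{DP}(\alpha,G)(dP)\,\pi_\sigma(\sigma)^\lambda d\sigma$, with $M/J\le\alpha\le M$ and $0<\lambda\le1$. Let $x_1,\ldots,x_m\in[-a_n,a_n]$ have range $r=\max x_i-\min x_i$. For all $v\in[1/(2n),1]$ and all probability measures $P_0$,
\[
\int\prod_{i=1}^mf(x_i)\,d\Pi\ge\exp\Big\{-C\ell^{\kappa_1}\Big(1+\frac rv\Big)-\frac{C\lambda}v\Big\}\prod_{i=1}^m(\phi_v*P_0)(x_i).
\]
\end{lemma}

\begin{proof}
Put $v_1=v/\sqrt2$, $\eta=v/\sqrt\ell$ and $\delta=n^{-4}$. By Poisson summation, for $b\ge v/2$ and all $y$,
\[
\Big|\eta\sum_{k\in\mathbb Z}\phi_b(k\eta-y)-1\Big|\le2\sum_{l\ge1}e^{-2\pi^2l^2b^2/\eta^2}\le1/n .
\]
Let $c_k=\eta(\phi_{v_1}*P_0)(k\eta)$. Then $\sum_kc_k\le1+1/n$, and by \eqref{gauss},
\begin{align*}
\sum_kc_k\phi_{v_1}(x-k\eta)&=\int\phi_v(x-\mu)\,\eta\sum_k\phi_{v/2}\Big(k\eta-\frac{x+\mu}2\Big)P_0(d\mu)\\
&\ge(1-1/n)(\phi_v*P_0)(x).
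\end{align*}
Take the smallest interval with endpoints in $\eta\mathbb Z$ that contains all $x_i$, and let $z_1,\ldots,z_K$ be its lattice points. Then $K\le r/\eta+3$. Normalize the $c_k$, and move all weight outside the interval to the nearer endpoint. This move can only increase the mixture at each $x_i$. We obtain a probability vector $(p_k)$ with
\begin{equation}\label{lattice}
\sum_{k=1}^Kp_k\phi_{v_1}(x_i-z_k)\ge(1-2/n)(\phi_v*P_0)(x_i),\qquad i\le m.
\end{equation}

The intervals $B_k=[z_k,z_k+\delta]$ are disjoint. For $\mu\in B_k$ we have $(x_i-\mu)^2\le(x_i-z_k)^2+Ca_n\delta$, and $a_n\delta/v_1^2=o(1/n)$. So for $\sigma\in[v_1,(1+\delta)v_1]$ and every $P$,
\begin{equation}\label{cells}
(\phi_\sigma*P)(x_i)\ge(1-1/n)\sum_kP(B_k)\phi_{v_1}(x_i-z_k).
\end{equation}

Let $\xi=\min\{1,\min_k\alpha G(B_k)/m\}$. Since $\alpha/m\ge M/n$, (A1) gives $\log(1/\xi)\le C\ell^{\kappa_1-1/2}$. Write $(x)_k$ for the rising factorial. For nonnegative integers $m_k$ with sum $m$, the Dirichlet moment formula gives
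\[
E\prod_kP(B_k)^{m_k}=\frac{\prod_k(\alpha G(B_k))_{m_k}}{(\alpha)_m}\ge\frac{\xi^K}{(em)^M}\,\frac{\prod_km_k!}{m!}\ge\frac{\xi^K}{(em)^M}\prod_kp_k^{m_k}.
\]
The first inequality uses $(\alpha G(B_k))_{m_k}\ge\xi\,m_k!$ and $(\alpha)_m\le m!\prod_{i\le m}(1+M/i)$. The second holds because a multinomial probability is at most one.

Multiply \eqref{cells} over $i$, expand the product, apply the moment bound to each term, and use \eqref{lattice}. For $\sigma\in[v_1,(1+\delta)v_1]$ this yields
\[
E\prod_i(\phi_\sigma*P)(x_i)\ge c\,\xi^K(em)^{-M}\prod_i(\phi_v*P_0)(x_i).
\]
By (A2), the integral of $\pi_\sigma^\lambda$ over these $\sigma$ is at least $c\,\delta v_1e^{-C_3\lambda/v_1}$. Since $K\le3\sqrt\ell(1+r/v)$, the lemma follows.
\end{proof}

The second lemma is the usual testing argument \citep{gv}, applied to the stick-breaking sieve of \citet{stg}. We need it simultaneously for all sizes of the sieve.

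\begin{lemma}\label{tests}
There is $C_0\ge2$ with the following property. If $X_1,\ldots,X_m$ are independent with any density $f_*$, then with probability at least $1-n^{-10}$, for all integers $H\in[C_0\ell,n]$,
\[
\int_{\{\sigma\le n,\ h^2(f,f_*)>C_0H\ell/m\}}\prod_{i=1}^m\frac{f}{f_*}(X_i)\,d\Pi_J\le e^{-H/2}.
\]
\end{lemma}

\begin{proof}
By (A2), $\pi_\sigma^{1/J}\le C\exp(-C_4\sigma^{-a_4}/n)$, so $\Pi_J(\sigma\le n)\le Cn$. Write $P=\sum_kp_k\delta_{z_k}$ in stick-breaking order. With $b=\max(1,2/a_2,3/a_4)$, let
\[
\mathcal S_H=\Big\{n^{-b}\le\sigma\le n,\ \max_{k\le H}|z_k|\le n^b,\ \sum_{k>H}p_k\le1/n\Big\}.
\]
The variable $-\log\sum_{k>H}p_k$ is gamma with shape $H$ and rate $M/J$. It is below $\ell$ with probability at most $(M\ell)^H/H!\le e^{-H}$, provided $C_0\ge e^2M$. The probability that $\max_{k\le H}|z_k|>n^b$ and the mass of $\{\sigma<n^{-b}\}$ are both at most $Cne^{-cn^2}$. Hence $\Pi_J(\{\sigma\le n\}\setminus\mathcal S_H)\le Cne^{-H}$.

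Divide the range of $(\sigma,z_1,\ldots,z_H,p_1,\ldots,p_H)$ into cubes of side $n^{-b-2}$. This divides $\mathcal S_H$ into at most $e^{CH\ell}$ cells of $L_1$ diameter at most $C/n$. With $\varepsilon^2=C_0H\ell/m$, their Hellinger diameters are at most $\varepsilon/2$. A cell that meets $\{h(f,f_*)>\varepsilon\}$ therefore lies in a Hellinger ball at distance at least $\varepsilon/2$ from $f_*$.

Hellinger balls are convex. By the theorem of Le Cam and Birg\'e, a density can be tested against a convex set at distance $d$ with both error probabilities at most $e^{-md^2/2}$ \citep[Appendix D]{gv}. Let $T$ be the maximum of these tests over the cells. For large $C_0$ we have $E_{f_*}T\le e^{CH\ell-C_0H\ell/8}\le e^{-H}$, and $E_f(1-T)\le e^{-H}$ on the tested cells. By Fubini's theorem, the integral in the lemma, multiplied by $1-T$, has mean at most $Cne^{-H}$. The integral thus exceeds $e^{-H/2}$ with probability at most $e^{-H}+Cne^{-H/2}\le n^{-11}$. Sum over $H$.
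\end{proof}

\subsection{Proof of Theorem \ref{upper}}\label{pfupper}

Fix $\sigma\le1$ and $P$. We may assume $\sigma\ge1/n$ and $m\ge\ell^{\kappa-1}$, since otherwise the claim follows from $R\le2$.

\medskip\noindent{\it Step 1: a comparison density.}
Let $g=\phi_\sigma*\{(1-1/n)P+P_c/n\}$, where $P_c$ is the standard Cauchy law. Then $g(x)\ge c/\{n(1+x^2)\}$, so $f_0/g\le Cn$ by (A3). Since $t\log t-t+1\le C\ell(\sqrt t-1)^2$ for $0\le t\le Cn$,
\[
\KL(f_0,g)\le C\ell\,h^2(f_0,g)\le C\ell\{h^2(f_0,\phi_\sigma*P)+1/n\}.
\]
Let $S=\sum_{i=1}^n\log(f_0/g)(X_i)$. Markov's inequality gives $\Pr(S<-t)\le e^{-t}$, and therefore
\begin{equation}\label{Splus}
ES^+\le n\KL(f_0,g)+1\le C\ell\{nh^2(f_0,\phi_\sigma*P)+1\}.
\end{equation}

For an interval $I$, put $w_I(x)=\int_I\phi_{1/J}(x-y)\,dy$ and
\[
p_I=\int w_If_0,\qquad q_I=\int w_Ig,\qquad f_I=w_If_0/p_I,\qquad g_I=w_Ig/q_I .
\]
Given which keys fall in a fixed $I$, the corresponding observations are independent with density $f_I$. By Lemma~\ref{product}, $g_I$ is a normal location mixture with bandwidth $v=(\sigma^{-2}+J^2)^{-1/2}$. Note that $1\le1/v\le1/\sigma+J\le2n$. Define $D_I=\sum_{i:Y_i\in I}\log(f_I/g_I)(X_i)$.

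\medskip\noindent{\it Step 2: the random cut points.}
The keys have a positive density. Divide $\R$ into $n^4$ intervals, each with probability $n^{-4}$ under it. Call a nonempty union of consecutive ones a \emph{grid interval}; there are at most $n^8$. Call a grid interval \emph{full} if it contains exactly $m$ keys. With probability at least $1-C/n$, the following all hold.
\begin{enumerate}
\item[(E1)] $\max|X_i|\le a_n$, $\max|Z_i|\le2\sqrt\ell$, and no two keys share one of the $n^4$ intervals.
\item[(E2)] Every full $I$ satisfies $m\log\{m/(np_I)\}-m+np_I\le10\ell$.
\item[(E3)] Every full $I$ satisfies $D_I\ge-10\ell$, and its observations satisfy the conclusion of Lemma~\ref{tests} with $f_*=f_I$.
\end{enumerate}
Indeed, (E1) follows from a union bound. By Chernoff's bound, an interval violating the inequality in (E2) is full with probability at most $n^{-10}$. Given that $I$ is full, each assertion in (E3) fails with probability at most $n^{-10}$, the first by Markov's inequality for $e^{-D_I}$. Sum over the grid intervals.

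We work on this event. By (E1), $\R$ has a partition into full intervals $I_1,\ldots,I_J$ such that $I_j$ contains the keys of machine $j$. Abbreviate the subscript $I_j$ to $j$. Since $\sum p_j=1$, summing (E2) gives
\begin{equation}\label{weights}
m\sum_j\log\{1/(Jp_j)\}\le10J\ell .
\end{equation}
Also $\sum q_j=1$, so $\sum_j\log(Jq_j)\le0$. Hence $\sum_jD_j=S+m\sum_j\log(q_j/p_j)\le S+10J\ell$, and by (E3),
\begin{equation}\label{sumD}
\sum_jD_j^+\le S^++20J\ell .
\end{equation}
The range $r_j$ of the observations on machine $j$ exceeds the range of its keys by at most $4\sqrt\ell/J$. The keys of different machines lie in disjoint intervals, so
\begin{equation}\label{sumr}
\sum_jr_j\le2a_n+8\sqrt\ell .
\end{equation}

\medskip\noindent{\it Step 3: the subset posteriors.}
We first exclude bandwidths above $n$. Apply Lemma~\ref{evidence} with bandwidth $1$ and $P_0$ uniform on $[-a_n,a_n]$. The marginal likelihood on each machine is at least $\exp(-C\ell^{\kappa-1})(5a_n)^{-m}$. Bandwidths above $n$ contribute at most $C\int_n^\infty s^{-m}ds\le Cn^{1-m}$ to it. Since $m\ge\ell^{\kappa-1}$, they have posterior probability at most $1/n$.

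Next apply Lemma~\ref{evidence} to $g_j$, with $\lambda=1/J$:
\[
\int\prod_{i:Y_i\in I_j}\frac f{f_j}(X_i)\,d\Pi_J\ge e^{-D_j-\Lambda_j},\qquad
\Lambda_j=C\ell^{\kappa_1}\Big(1+\frac{r_j}v\Big)+\frac C{Jv}.
\]
Let $H_j=\lceil2D_j^++2\Lambda_j+C_0\ell\rceil$. If $H_j\le n$, then (E3) and the preceding paragraph show that $\{h^2(f,f_j)>C_0H_j\ell/m\}$ has posterior probability at most $2/n$. Thus
\begin{equation}\label{local}
\int h^2(f,f_j)\,d\Pi_m(f\mid\boldsymbol X_j)\le CH_j\ell/m .
\end{equation}
If $H_j>n$, \eqref{local} is trivial. By \eqref{sumD} and \eqref{sumr},
\begin{equation}\label{sumH}
\sum_jH_j\le2S^++C\ell^{\kappa-1}(J+1/\sigma).
\end{equation}

\medskip\noindent{\it Step 4: averaging.}
Let $\tilde f=J^{-1}\sum_jf_j$. Since $f_0=\sum_jp_jf_j$, the data processing inequality and \eqref{weights} give
\[
h^2(\tilde f,f_0)\le\KL(\tilde f,f_0)\le J^{-1}\sum_j\log\{1/(Jp_j)\}\le10J\ell/n .
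\]
By joint convexity, $h^2(\bar f,\tilde f)\le J^{-1}\sum_jh^2(f^{[j]},f_j)$. With \eqref{local} and \eqref{sumH}, we obtain
\[
\int h^2(f,f_0)\,d\bar\Pi_n(f)\le\frac{C\ell}n\big\{S^++\ell^{\kappa-1}(J+1/\sigma)\big\}
\]
on the event of Step 2. Its complement contributes at most $C/n$ to the risk. Taking expectations and using \eqref{Splus} proves \eqref{oracle}. \qed

\subsection{Proof of Theorem \ref{lower}}

Write $\varepsilon^2=\sup_{\F_\beta}R$. Fix a nonzero smooth function $\psi$ supported in $(0,1)$, with $|\psi|\le1$ and $\int\psi=0$. For $\theta\in\R^N$ put
\[
\psi_k(x)=\psi(Nx-k+1),\qquad g_\theta=\sum_{k=1}^N\theta_k\psi_k,\qquad u_\theta=g_\theta/\phi .
\]
Then $\|u_\theta\|_\infty\le5\|\theta\|_\infty$ and $\|u_\theta\|_\beta\le CN^\beta\|\theta\|_\infty$. Let
\[
\rho=c_0\min\{N^{-\beta},\ m^{-1/2},\ Nn^{-1/2}\},
\]
with $c_0\le1/20$ so small that $f_t=\phi+t\rho g_\theta\in\F_\beta$ whenever $|t|\le1$ and $\|\theta\|_\infty\le1$. We must show that $\varepsilon\ge c\rho/\ell^2$.

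\medskip\noindent{\it Step 1: directions that barely move the cut points.}
Let $F_Y$ be the distribution function of a key when $X\sim\phi$. Break ties with independent uniform variables $V_i$, and set
\[
U_i=F_Y(Y_i-)+V_i\{F_Y(Y_i)-F_Y(Y_i-)\}.
\]
Let $\mu$ be the law of $(X_i,Y_i,U_i)$ under $\phi$. Under $\mu$ the $U_i$ are uniform on $[0,1]$, and sorting by $U_i$ almost surely gives the order used by the procedure. For real $|t|\le2$ and $\|\theta\|_\infty\le1$, the law of the triple under $f_t$ is $\mu_t=(1+t\rho u_\theta)\mu$, and $d\mu_t/d\mu\in[1/2,3/2]$. The distribution function of $U_i$ is then
\[
F_t(y)=y+t\rho\Delta_\theta(y),\qquad\Delta_\theta(y)=\int1\{U\le y\}\,u_\theta(X)\,d\mu .
\]
The function $\Delta_\theta$ is linear in $\theta$, is $5\|\theta\|_\infty$-Lipschitz in $y$, and vanishes at $0$ and $1$.

Let $N'=\lfloor N/4\rfloor$. Let $\Theta$ be the subspace of those $\theta$ for which $\Delta_\theta$ vanishes at $(k/N')^2$ and at $1-(k/N')^2$ for all $1\le k<N'$. Then $\dim\Theta\ge N/2$. Every $y\in[0,1]$ is within $2\sqrt y/N'$ of some point $(k/N')^2$, $0\le k\le N'$, and the symmetric statement holds for $1-y$. Hence
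\begin{equation}\label{Delta}
\Delta_\theta(y)^2\le C\min(y,1-y)/N^2\qquad(\theta\in\Theta,\ \|\theta\|_\infty\le1).
\end{equation}
Fix such a $\theta$ in Steps 2 and 3.

\medskip\noindent{\it Step 2: the law of one subset at complex $t$.}
Fix $j$, and let $k=(j-1)m$ and $k'=n-jm$. Number the triples on machine $j$ in increasing order of $U$. Under $f_t$, their density with respect to $\mu^m$ on $\{U_1<\cdots<U_m\}$ is
\[
p_{j,t}=\frac{n!}{k!\,k'!}\,F_t(U_1)^k\{1-F_t(U_m)\}^{k'}\prod_{i=1}^m\{1+t\rho u_\theta(X_i)\}.
\]
This is a polynomial in $t$, and so is defined at complex $z$. We claim that
\begin{equation}\label{complex}
\int|p_{j,z}|\,d\mu^m\le Cn^2\qquad(|z|\le2).
\end{equation}
Let $t=\operatorname{Re}z$. We use $|a+ib|\le a+b^2/(2a)$ for $a>0$. Since $F_t(y)\ge y/2$ and $1-F_t(y)\ge(1-y)/2$, \eqref{Delta} gives, with $\delta=C\rho^2/N^2$,
\[
|F_z(y)|\le F_t(y)+\delta,\qquad|1-F_z(y)|\le1-F_t(y)+\delta .
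\]
Likewise $|1+z\rho u_\theta|\le(1+t\rho u_\theta)(1+C\rho^2)$. Integrate out the $m-2$ middle triples. The left side of \eqref{complex} is then at most $(1+C\rho^2)^m$ times the integral, against $\mu_t^2$ on $\{U_1<U_m\}$, of
\[
\frac{n!}{k!\,(m-2)!\,k'!}\{F_t(U_1)+\delta\}^k\{F_t(U_m)-F_t(U_1)\}^{m-2}\{1-F_t(U_m)+\delta\}^{k'} .
\]
This is $n(n-1)$ times one term in a trinomial expansion of $(1+2\delta)^{n-2}$ with nonnegative terms. As $m\rho^2\le1$ and $n\delta\le C$, \eqref{complex} follows.

\medskip\noindent{\it Step 3: a small bias has a small derivative.}
Let $T_j\in[-1,1]$ be the expectation of $\int g_\theta f^{[j]}$ given the triples on machine $j$. As a function of these triples, it does not depend on $t$. The bias in the direction $g_\theta$ is
\[
B(t)=E_{f_t}\int g_\theta(\bar f-f_t)=\frac1J\sum_j\int T_j\,p_{j,t}\,d\mu^m-\int g_\theta f_t .
\]
Only the marginal law of each subset enters, because $\bar f$ is an average. Thus $B$ is a polynomial with $|B(z)|\le Cn^2$ for $|z|\le2$, by \eqref{complex}. On $[-1,1]$ we have $|B(t)|\le E_{f_t}\|\bar f-f_t\|_1\le2\varepsilon$.

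The disc $|z|\le2$ contains the ellipse with foci $\pm1$ whose semi-axes sum to $2$. So the $k$th Chebyshev coefficient of $B$ is at most $Cn^22^{-k}$ in absolute value \citep[Theorem 8.1]{tref}. The $k$th Chebyshev polynomial is bounded by $1$ on $[-1,1]$, and its derivative at $0$ is bounded by $k$. Truncate the expansion at degree $d=\lceil C\ell\rceil$, with $C$ so large that both the remainder on $[-1,1]$ and its derivative at $0$ are bounded by $n^{-\beta-1}$. Bernstein's inequality states that $|p'(0)|\le d\max_{[-1,1]}|p|$ for a polynomial $p$ of degree at most $d$. Therefore
\begin{equation}\label{deriv}
|B'(0)|\le C\ell(\varepsilon+n^{-\beta-1}).
\end{equation}

\medskip\noindent{\it Step 4: the information inequality at $\phi$.}
Define random vectors $A,S\in\R^N$ by
\[
A_k=\int\psi_k(\bar f-\phi),\qquad S_k=\sum_{i=1}^n(\psi_k/\phi)(X_i).
\]
Differentiate the likelihood ratio $\prod_{i\le n}\{1+t\rho u_\theta(X_i)\}$ of the whole sample at $t=0$. Since $E_\phi S=0$,
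\[
B'(0)=\rho\big\{E_\phi[(\theta^\top A)(\theta^\top S)]-\|\psi\|_2^2\|\theta\|_2^2/N\big\}.
\]
By \eqref{deriv} and homogeneity, every $\theta\in\Theta$ satisfies
\[
\|\psi\|_2^2\|\theta\|_2^2/N\le E_\phi[(\theta^\top A)(\theta^\top S)]+C\ell\|\theta\|_\infty^2(\varepsilon+n^{-\beta-1})/\rho .
\]
Let $\Gamma$ be the orthogonal projection onto $\Theta$, and average over $\theta\sim\mathrm N(0,\Gamma)$. Since $E\|\theta\|_2^2\ge N/2$ and $E\|\theta\|_\infty^2\le C\ell$,
\begin{equation}\label{trace}
\|\psi\|_2^2/2\le E_\phi[A^\top\Gamma S]+C\ell^2(\varepsilon+n^{-\beta-1})/\rho .
\end{equation}

The $\psi_k$ have disjoint supports, so $\|A\|_1\le\|\bar f-\phi\|_1\le2h(\bar f,\phi)$. The $k$th row $\Gamma_k$ of $\Gamma$ has Euclidean norm at most one, and $(\Gamma S)_k=\sum_iu_{\Gamma_k}(X_i)$. Under $\phi$ the summands are independent, centered and bounded by $5$, with variance at most $5/N$. Bernstein's exponential inequality and a union bound over $k\le N\le n$ give
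\[
E_\phi\|\Gamma S\|_\infty^2\le C(n\ell/N+\ell^2)\le C\ell^2n/N .
\]
By the Cauchy--Schwarz inequality, $E_\phi[A^\top\Gamma S]\le C\ell\{nR(\phi)/N\}^{1/2}$. This is at most $\|\psi\|_2^2/4$ if the constant in the condition on $N$ is large enough. Finally, $\rho\ge c_0n^{-\beta-1/2}$, so $\ell^2n^{-\beta-1}/\rho\to0$. Now \eqref{trace} yields $\varepsilon\ge c\rho/\ell^2$. \qed

\subsection{Proof of Theorem \ref{naive}}

Let $\Pi$ be the subset prior in the theorem, and put
\[
N=m^{1/(2\beta+1)}+J,\qquad\omega=\ell^{\kappa+1}N,\qquad\rho=\omega^{-\beta}/4 .
\]
The density $f_0(x)=\phi(x)(1+\rho\sin\omega x)$ belongs to $\F_\beta$, and $m\rho^2\le N$. Use the notation of Section~\ref{pfupper} with $g=\phi$, so that $g_I$ has bandwidth $v=(1+J^2)^{-1/2}\ge1/(2J)$.

Uniformly in $I$ and $x$ we have $f_I/g_I=1+O(\rho)$, whence $\int f_I^2/g_I\le1+C\rho^2$. Apply Markov's inequality conditionally on $I$ being full, and sum over the grid intervals. With probability at least $1-C/n$, (E1) holds and every full $I$ satisfies $D_I\le Cm\rho^2+10\ell$ and
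\[
\int_{\sigma<\ell/\omega}\prod_{i:Y_i\in I}\frac f{f_I}(X_i)\,d\Pi\le n^{10}\,\Pi(\sigma<\ell/\omega)\le Cn^{10}\exp(-C_4\ell^\kappa N).
\]
By Lemma~\ref{evidence} with $\lambda=1$ and $r\le2a_n$, the same integral over all $\sigma$ is at least
\[
\exp(-D_I-C\ell^{\kappa-1}J)\ge\exp(-C\ell^{\kappa-1}N).
\]
Each subset posterior thus gives probability at most $n^{-2}$ to $\{\sigma<\ell/\omega\}$. So with probability at least $1-C/n$, all $J$ draws have bandwidth at least $\ell/\omega$.

The characteristic function of $\phi_\sigma*P$ at $\omega$ has modulus at most $e^{-\sigma^2\omega^2/2}$. On the last event, therefore,
\[
\Big|\int\sin(\omega x)\bar f(x)\,dx\Big|\le e^{-\ell^2/2}=o(\rho),\qquad\int\sin(\omega x)f_0(x)\,dx=\frac\rho2(1-e^{-2\omega^2}).
\]
Hence $2h(\bar f,f_0)\ge\|\bar f-f_0\|_1\ge\rho/3$ on that event, and $R(f_0)\ge c\rho^2$. \qed

\begin{thebibliography}{99}

\bibitem[Cai and Wei(2021)]{caiwei}
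Cai, T.~T. and Wei, H. (2021). Distributed nonparametric function estimation: optimal rate of convergence and cost of adaptation. arXiv:2107.00179.

\bibitem[Derumigny and Schmidt-Hieber(2020)]{dsh}
Derumigny, A. and Schmidt-Hieber, J. (2020). On lower bounds for the bias-variance trade-off. arXiv:2006.00278.

\bibitem[Ghosal and van der Vaart(2017)]{gv}
Ghosal, S. and van der Vaart, A. (2017). {\it Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press.

\bibitem[Kal et~al.(2025)]{kal}
Kal, N., Szab\'o, B., Guhaniyogi, R., Pillai, N. and Pati, D. (2025). Adaptive divide and conquer with two rounds of communication. arXiv:2508.17073.

\bibitem[Kruijer et~al.(2010)]{krv}
Kruijer, W., Rousseau, J. and van der Vaart, A. (2010). Adaptive Bayesian density estimation with location-scale mixtures. {\it Electronic Journal of Statistics}, 4, 1225--1257.

\bibitem[Low(1995)]{low}
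Low, M.~G. (1995). Bias-variance tradeoffs in functional estimation problems. {\it Annals of Statistics}, 23, 824--835.

\bibitem[Scott et~al.(2016)]{scott}
Scott, S.~L., Blocker, A.~W., Bonassi, F.~V., Chipman, H.~A., George, E.~I. and McCulloch, R.~E. (2016). Bayes and big data: the consensus Monte Carlo algorithm. {\it International Journal of Management Science and Engineering Management}, 11, 78--88.

\bibitem[Shen et~al.(2013)]{stg}
Shen, W., Tokdar, S.~T. and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. {\it Biometrika}, 100, 623--640. arXiv:1109.6406.

\bibitem[Su(2020)]{su}
Su, Y. (2020). A divide and conquer algorithm of Bayesian density estimation. arXiv:2002.07094.

\bibitem[Szab\'o et~al.(2025)]{shv}
Szab\'o, B., Hadji, A. and van der Vaart, A. (2025). Adaptation using spatially distributed Gaussian processes. arXiv:2312.14130.

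\bibitem[Szab\'o and van Zanten(2019)]{svz19}
Szab\'o, B. and van Zanten, H. (2019). An asymptotic analysis of distributed nonparametric methods. {\it Journal of Machine Learning Research}, 20. arXiv:1711.03149.

\bibitem[Szab\'o and van Zanten(2020)]{svz20}
Szab\'o, B. and van Zanten, H. (2020). Distributed function estimation: adaptation using minimal communication. arXiv:2003.12838.

\bibitem[Tian and Taylor(2018)]{tian}
Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. {\it Annals of Statistics}, 46, 679--710.

\bibitem[Trefethen(2013)]{tref}
Trefethen, L.~N. (2013). {\it Approximation Theory and Approximation Practice}. SIAM.

\end{thebibliography}

\end{document}
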